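# Learning Hidden Markov Models Through Gaussian Noise: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who demonstrates a task to a robot produces a sequence of intended positions blurred by noise. Learning a hidden Markov model of such sequences to arbitrary accuracy is believed to be intractable. We show that the problem nevertheless has a polynomial-time approximation scheme when the noise is Gaussian with known covariance. The intended sequences may follow any bounded distribution. The algorithm returns a continuous-density hidden Markov model, with polynomially many states, whose log loss *in excess of the noise entropy* is at most $1+\epsilon$ times that of the best $k$-state model, plus an inverse-polynomial term. No rank, separation, mixing or identifiability condition is needed. When the data come from a hidden Markov model and the signal-to-noise ratio is bounded, the algorithm also predicts the next intended position within a factor $1+\epsilon$ of the Bayes-optimal squared error. Under the sparse noisy-parity assumption, the exponent of the running time must grow with $1/\epsilon$.

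## 1 Introduction

Robot programs repeat themselves. Dixon, Dolan and Khosla (2004) turned this observation into a programming aid. Their system learns a Continuous-Density Hidden Markov Model (CDHMM) from the waypoints of completed tasks and uses it to suggest the next waypoint. The noise covariance is measured in advance, but the structure of the model is unknown. They prove that a frequently visited state of the user's model is likely to be represented by a learned state with a similar mean. Whether the learned model predicts *sequences* well is left to experiment.

The underlying question is whether an efficient learner, told nothing about the structure, can predict almost as well as the best model. Vanishing additive error is too much to ask, because hidden Markov models can encode noisy parities. Constant additive error per waypoint is too little. In a program made of long, familiar subtasks, a good model is rarely surprised, and a constant error can dwarf its entire avoidable loss. A relative guarantee on the raw log loss has the same defect, since most of that loss is the entropy of the noise.

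We therefore subtract the noise entropy and ask for a relative guarantee on what remains. Call the remaining loss $L$. For tasks of $N$ waypoints, whose intended positions lie in $[-R,R]^d$ in units of the noise, we learn a CDHMM $\widehat\lambda$ with

$$\mathrm E\,L(\widehat\lambda)\;\le\;(1+\epsilon)\inf_{\lambda\text{ with }k\text{ states}}L(\lambda)+\delta
\qquad\text{in time}\qquad
\left(\frac{kN(3R)^d}{\delta}\right)^{\mathrm{poly}(1/\epsilon)}.$$

The competing models may have any transitions and any observation densities, and the data need not come from one of them. The dimension of a waypoint is normally fixed; it is seven in the work of Dixon et al. If the competing densities are products over coordinates, such as diagonal Gaussians, the time is polynomial in $d$ as well.

The difficulty is that a subtask can be very long while carrying little information. Its noisy demonstrations are then points in a space of high dimension, where the distance between two demonstrations is almost entirely noise. The subtask may also be rare, its boundaries are unmarked, and it is mixed with exponentially many other patterns. Most of our work goes into recovering a dictionary of subtasks under these conditions.

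Section 2 discusses earlier work. Section 3 derives the algorithm and proves the main result, Theorem 12. Section 4 gives its consequences for prediction, and Section 5 gives a conditional lower bound. Section 6 concludes.

## 2 Related Work

Maximum-likelihood training of probabilistic automata is hard in the worst case (Abe & Warmuth, 1992), and learning general HMMs is at least as hard as learning noisy parities (Mossel & Roch, 2006). Efficient algorithms have therefore relied on additional assumptions. State merging works for acyclic automata with distinguishable states (Ron et al., 1998). Spectral methods require rank conditions (Hsu et al., 2012). Kontorovich et al. (2013) treat parametric observation densities by first recovering the output mixture, which requires the states to have distinguishable outputs.

The closest work without such assumptions concerns prediction with additive error. Sharan et al. (2018) showed that the last $(\log k)/\epsilon$ observations suffice for average excess log loss $\epsilon$. The resulting table is exponential in the window length, and they give evidence that this cost is necessary. Han et al. (2024) determined minimax prediction risks, including the risk for Gaussian observations. Their rate-optimal algorithm for discrete observations has an exponent that grows with $k^2$, and their algorithm for large $k$ again uses short windows.

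Relative error appears naturally in universal compression. Lempel–Ziv parsing pays a logarithmic overhead for each phrase, and cutting a sequence gains at most a factor $k$ in likelihood under a $k$-state source (Ziv & Lempel, 1978; Plotnik et al., 1992). We use the same accounting. Applied to noisy data, however, such parsing must also encode the noise. Universal filters for noisy discrete sequences are known (Weissman et al., 2007; Moon & Weissman, 2008), with asymptotic and additive guarantees. To our knowledge, no polynomial-time algorithm was known to approximate $L$ within any constant factor, even for data generated by a Gaussian HMM.

Our dictionary construction builds on work on Gaussian mixtures. Liu and Li (2022) and Diakonikolas and Kane (2024) compress high-order moment tensors one index at a time. Do and Dao (2026) recently obtained polynomial-time improper density estimation for arbitrary finite mixtures of identity-covariance Gaussians. These algorithms are polynomial in the number of components, whereas a window of an HMM can have exponentially many. To remove that dependence we adapt an idea of Diakonikolas et al. (2025), who reweight a second-moment matrix so that its trace grows only as the square root of the dimension. We carry out such a reweighting inside the compressed tensor space. List-decoding algorithms tolerate arbitrary outliers (Diakonikolas et al., 2018; Chen et al., 2025), but their running times are superpolynomial at the accuracy we need.

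Several other ingredients have known origins. We split one Gaussian observation into independent copies (Leiner et al., 2025), as Do and Dao do. Our rounding of tensors is related to the random reweighting of Barak et al. (2015). Refining candidate centers from coarse to fine appears in Gatmiry et al. (2024), and nearest-center packing and pruning arguments appear in Diakonikolas et al. (2018). Decomposing a measure by observing it in Gaussian noise is due to Eldan (2020); see also El Alaoui and Montanari (2022).

## 3 The Learning Algorithm

### 3.1 Representing Tasks and Models

We choose coordinates in which the known noise covariance is the identity. An *intended task* is a random sequence $U=(u_1,\dots,u_N)$ of points in $[-R,R]^d$, where $R\ge1$. Its distribution is arbitrary. The learner receives independent copies of

$$X=U+Z,$$

where $Z$ is standard Gaussian and independent of $U$. We write $p$ for the density of $X$, $\varphi_a$ for the density of $\mathcal N(a,I)$ in any dimension, and $\varphi=\varphi_0$.

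Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors and tensors, and constants in $O(\cdot)$ are absolute. Running times count operations on real numbers, including Gaussian sampling and elementary functions, with symmetric eigendecomposition at polynomial cost. Every time bound also bounds the number of tasks read.

**Definition 1.** *The* loss *of a density $P$ on $(\mathbb R^d)^N$ is*

$$L(P)=\mathrm E[-\log P(X)]-\tfrac{Nd}{2}\log(2\pi e).$$

Equivalently,

$$L(P)=\mathrm E\,\mathrm{KL}(\varphi_U\,\|\,P)=I(U;X)+\mathrm{KL}(p\,\|\,P). \tag{1}$$

Thus $L\ge0$, and minimizing $L$ is maximum-likelihood estimation at the population level. We identify a CDHMM with the density of its first $N$ observations.

We use only one property of the competing model: its past has limited influence on its future.

**Definition 2.** *A density $P$ has* width at most $k$ *if, for each $1\le n\le N$, there is a density $g_n$ such that, almost everywhere,*

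$$P(x_{1:N})\le k\,P(x_{1:n-1})\,g_n(x_{n:N}).$$

A *window* is an interval $W=[n,n']$ of time steps, and a *segmentation* is a partition of $[1,N]$ into windows. Let $g_W$ be the marginal of $g_n$ on $W$.

**Lemma 1.** *Every $k$-state CDHMM has width at most $k$, even if its parameters vary with time. If $P$ has width at most $k$, then for every segmentation $\mathcal S$,*

$$P(x)\le\prod_{W\in\mathcal S}k\,g_W(x_W)\quad\text{almost everywhere}. \tag{2}$$

*Proof.* In a CDHMM, the density of the future given the past is a convex combination of the $k$ densities of the future given the state at time $n$. Let $g_n$ be their uniform average.

For the second claim, integrating out the waypoints after $n'$ gives $P(x_{1:n'})\le kP(x_{1:n-1})g_W(x_W)$. Apply this to each window in turn. □

### 3.2 Learning Algorithm Overview

For each window, the algorithm lists candidate subtasks and assigns them weights. Each candidate becomes a chain of states, and chains for adjacent windows are joined. The algorithm never has to find subtask boundaries, since the resulting CDHMM sums over all segmentations.

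The analysis cuts each intended task into pieces on which the competing model incurs a loss of about $B$. Such pieces lie in $e^{O(B)}$ sets of diameter $O(\sqrt B)$, however long the window is (Section 3.3). We then show how to list, from noisy data, the mean of every sufficiently likely subpopulation of small diameter (Sections 3.4 and 3.5). A mixture over this list describes a piece with excess loss $O(\epsilon B)$ (Section 3.6). Taking $B$ to be a logarithm divided by $\epsilon$ makes the cost of each cut $O(\epsilon B)$ as well (Section 3.7).

### 3.3 Dividing a Task into Subtasks

A single density cannot explain many well-separated patterns.

**Lemma 2.** *Let $g$ be a density on $\mathbb R^D$ and let $B\ge1$. The set $\{u:\mathrm{KL}(\varphi_u\|g)\le B\}$ is covered by at most $4e^{2B}$ balls of radius $6\sqrt B$.*

*Proof.* For any distributions $Q,Q'$ and any event $F$, the data-processing inequality gives

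$$\mathrm{KL}(Q\|Q')\ge Q(F)\log\frac1{Q'(F)}-\log2. \tag{3}$$

Suppose the set contains $n=\lfloor4e^{2B}\rfloor+1$ points $a_i$ at pairwise distances greater than $6\sqrt B$. Let $F_i$ be their Voronoi cells. The Gaussian tail bound gives

$$\varphi_{a_i}(F_i)\ge1-5e^{2B}e^{-9B/2}\ge\tfrac12 .$$

By (3), $g(F_i)\ge e^{-2B}/4$ for every $i$, so the cells have total mass greater than one. This is impossible. A maximal separated set therefore has at most $4e^{2B}$ points, and it provides the cover. □

**Lemma 3.** *Let $P$ have width at most $k$, let $B\ge2\log(k(3R)^d)$, and put $\beta=145B$. Each $u\in[-R,R]^{Nd}$ can be assigned a segmentation $\mathcal S(u)$ so that*

- *$|\mathcal S(u)|\le2+2\,\mathrm{KL}(\varphi_u\|P)/B$;*
- *for each window $W$, the set $\{u_W:W\in\mathcal S(u)\}$ is covered by at most $e^\beta$ sets of diameter at most $\sqrt\beta$.*

*Proof.* Write $\ell_W=\mathrm{KL}(\varphi_{u_W}\|g_W)$. Proceed from left to right. End the window that starts at $n$ at the first $n'$ with $\ell_{[n,n']}>B$, or at $N$ if there is none. Every window except possibly the last has $\ell_W>B$. Equation 2 and $\log k\le B/2$ give

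$$\mathrm{KL}(\varphi_u\|P)\ge\sum_{W\in\mathcal S(u)}(\ell_W-\log k)\ge(|\mathcal S(u)|-2)\frac B2 .$$

Now let $W=[n,n']\in\mathcal S(u)$. The prefix $u_{n:n'-1}$ is either empty or satisfies $\ell_{[n,n'-1]}\le B$. In the latter case it lies in one of the balls given by Lemma 2. The last waypoint lies in one of at most $(3R)^d\le e^B$ unit cubes, each of diameter $\sqrt d\le\sqrt B$. There are at most $4e^{3B}\le e^\beta$ products of a ball and a cube, and each has squared diameter at most $144B+B$. □

The segmentation depends on the intended task and not on the noise. Conditioning on it therefore leaves the noise Gaussian.

### 3.4 Compressing Moments

We will locate subtasks through moments of logarithmic order $m$. The moment tensors are too large to store, and distant subtasks can dominate them. We address both problems by filtering samples inside a compressed representation. The filter rests on a small-ball estimate whose exponent does not deteriorate with the order.

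**Lemma 4.** *Let $y_1,\dots,y_J$ be independent Gaussian vectors. Let $f(y_1,\dots,y_J)$ be vector-valued and affine in each argument, with $\sigma^2=\mathrm E|f|^2>0$. Then, for $t>0$,*

$$\Pr\{|f|\le t\}\le4^J(t/\sigma)^{1/2}.$$

*Proof.* By Markov's inequality, it suffices to show that $\mathrm E|f|^{-1/2}\le4^J\sigma^{-1/2}$.

First let $\xi$ be a scalar Gaussian with $\mathrm E\xi^2=1$. Its density on $[-\frac12,\frac12]$ is at most $0.8$. This is immediate if its standard deviation is at least $\frac12$. Otherwise its mean is at distance at least $0.36$ from the interval, and the density there is at most $1/(0.36\sqrt{2\pi e})<0.8$. Hence

$$\mathrm E|\xi|^{-1/2}\le0.8\cdot2\sqrt2+\sqrt2<4 .$$

For $J=1$, write $|f|^2=\sigma^2\sum_i\lambda_i\xi_i^2$, where $\lambda_i=\mathrm Ef_i^2/\sigma^2$ and $\xi_i$ is the normalized $i$th coordinate. Convexity of $x\mapsto x^{-1/4}$ gives the claim.

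For $J>1$, write $f=f_0+\sum_iG_if_i$. Here the $G_i$ are independent standard Gaussians generating $y_J$, and $\tilde f=(f_0,f_1,\dots)$ is affine in each remaining argument. The case $J=1$ gives

$$\mathrm E\big[|f|^{-1/2}\mid y_{1:J-1}\big]\le4|\tilde f|^{-1/2}.$$

Since $\mathrm E|\tilde f|^2=\sigma^2$, induction completes the proof. □

For the rest of this subsection, a *draw* consists of $10m$ independent vectors from $\mathcal N(z,I_D)$. Their common mean $z$ is hidden and has an arbitrary distribution $\nu_0$. Given $\zeta,\eta\in(0,1)$, set

$$\tau=\frac{\zeta^2}{24m^2e^m},\qquad \bar n=\frac{9\cdot512^{2m}D}{\tau^2}.$$

**Function** `Compress`$(m,\zeta,\eta)$

Set $A_0:=1$. For $j=1,\dots,m$:

1. Let $\tilde A:=A_{j-1}\otimes I_D$, let $n$ be its number of rows, and let $H:=3\cdot512^m\sqrt n$.
2. Take $\lceil mnH^2/(\tau^2\eta)\rceil$ fresh draws. From disjoint vectors of each draw, form ten copies $\xi_1,\dots,\xi_{10}$ of $\tilde A(y_1\otimes\cdots\otimes y_j)$.
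3. For each draw, set $w:=1$ if $|\langle\xi_{2i-1},\xi_{2i}\rangle|\le3\cdot2^m\sqrt n$ for $i=1,2,3,4$, and $w:=0$ otherwise.
4. Let $\widehat S$ be the average of $w(\xi_9\xi_{10}^{\mathsf T}+\xi_{10}\xi_9^{\mathsf T})/2$.
5. Let the columns of $V_j$ be orthonormal eigenvectors of $\widehat S$ for all eigenvalues at least $2\tau$, keeping no more than $\bar n$. Set $A_j:=V_j^{\mathsf T}\tilde A$.

Return $A:=A_m$. If no rows remain at some stage, return the empty matrix.

Only the matrices $V_j$ are stored. Products are evaluated by the recursion

$$A_j(y_1\otimes\cdots\otimes y_j)=V_j^{\mathsf T}\big(A_{j-1}(y_1\otimes\cdots\otimes y_{j-1})\otimes y_j\big).$$

The running time is therefore polynomial in $\bar n/\eta$, and every $A_j$ has orthonormal rows.

**Lemma 5.** *With probability at least $1-\eta$, the following holds for every probability measure $\nu'\le e^m\nu_0$ on the unit ball. The tensor $\Psi=\mathrm E_{\nu'}z^{\otimes m}$ satisfies $|\Psi-A^{\mathsf T}A\Psi|\le\zeta/2$.*

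*Proof.* Fix a stage $j$ and condition on the earlier stages. Given $z$, each $\xi_i$ has mean and second moment

$$F(z)=\tilde Az^{\otimes j},\qquad \Gamma(z)=\tilde A(I+zz^{\mathsf T})^{\otimes j}\tilde A^{\mathsf T}.$$

Let $h(z)$ be the Frobenius norm of $\Gamma(z)$. Then

$$\mathrm E[\langle\xi_1,\xi_2\rangle^2\mid z]=h^2,\qquad |F|^2\le h,\qquad(\operatorname{tr}\Gamma)^2\le nh^2 .$$

Let $\bar w(z)=\mathrm E[w\mid z]$. If $|z|\le1$, then $h\le2^m\sqrt n$, so $\bar w\ge(8/9)^4>\frac12$. For arbitrary $z$, apply Lemma 4 to each of the four independent tests. Each involves at most $2m$ Gaussian vectors, so

$$\bar w\le\min\{1,(H/h)^2\}.$$

In particular, $\bar wh\le H$ and $\bar wh^2\le H^2$.

The matrix $S=\mathrm E\widehat S=\mathrm E[\bar wFF^{\mathsf T}]$ is thus positive semidefinite with trace at most $H$. Each summand of $\widehat S$ has expected squared Frobenius norm at most $\mathrm E[\bar w(\operatorname{tr}\Gamma)^2]\le nH^2$. By Chebyshev's inequality, $\|\widehat S-S\|_{\mathrm{op}}\le\tau$ except with probability $\eta/m$. Assume that this holds at every stage.

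The number of eigenvalues of $\widehat S$ that are at least $2\tau$ is at most

$$H/\tau\le3\cdot512^m\sqrt{\bar nD}/\tau=\bar n ,$$

so Step 5 keeps them all. With $Q=I-V_jV_j^{\mathsf T}$, we obtain $QSQ\preceq3\tau I$. Since $\bar w\ge\frac12$ on the unit ball, $\mathrm E_{\nu'}FF^{\mathsf T}\preceq2e^mS$. The residual $\rho_j(z)=\tilde A^{\mathsf T}QF(z)$ therefore satisfies

$$\mathrm E_{\nu'}\rho_j\rho_j^{\mathsf T}\preceq6e^m\tau I .$$

Put $\Pi_j=A_j^{\mathsf T}A_j$. Then $\rho_j=(\Pi_{j-1}\otimes I-\Pi_j)z^{\otimes j}$, and telescoping gives

$$\Psi-\Pi_m\Psi=\sum_{j=1}^m\mathrm E_{\nu'}\big[\rho_j\otimes z^{\otimes(m-j)}\big].$$

For random vectors $\rho$ and $v$, applying Cauchy–Schwarz to each coordinate of $v$ gives

$$|\mathrm E[\rho\otimes v]|^2\le\|\mathrm E\rho\rho^{\mathsf T}\|_{\mathrm{op}}\,\mathrm E|v|^2 .$$

The sum consequently has norm at most $m\sqrt{6e^m\tau}=\zeta/2$. □

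Each stage multiplies the dimension by $D$ and then reduces it to a fixed multiple of its square root. This is why no bound on the number of mixture components is required.

### 3.5 Listing Subtasks

The next lemma extracts a direction from a tensor that has only exponentially small correlation with it.

**Lemma 6.** *Let $T$ be a unit tensor of order $m$, let $b$ be a unit vector, and suppose $\langle T,b^{\otimes m}\rangle^2\ge(2/K^2)^m$ with $K\ge1$. Choose an index uniformly at random. Contract every other index of $T$ with an independent standard Gaussian vector, obtaining a vector $v$. Then*

$$\Pr\{2K^2\langle v,b\rangle^2>|v|^2\}\ge e^{-O(K^2m)}.$$

*Proof.* Define

$$a_j=\Big\langle T,\big((I+K^2bb^{\mathsf T})^{\otimes j}\otimes I^{\otimes(m-j)}\big)T\Big\rangle .$$

We have $a_0=1$ and $a_m\ge K^{2m}\langle T,b^{\otimes m}\rangle^2\ge2^m$. Thus $a_j\ge2a_{j-1}$ for some $j$, and this index is chosen with probability $1/m$.

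Let $\Pr'$ be the distribution in which the first $j-1$ Gaussian vectors have mean $Kb$. Then

$$\mathrm E'|v|^2=a_{j-1},\qquad K^2\,\mathrm E'\langle v,b\rangle^2=a_j-a_{j-1}\ge a_{j-1}.$$

A polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $\|f\|_4\le3^{m/2}\|f\|_2$ (Janson, 1997). With Minkowski's inequality, this gives $(\mathrm E'|v|^4)^{1/2}\le3^ma_{j-1}$.

Let $F$ be the event in the statement. Splitting the expectation according to $F$ gives

$$a_{j-1}\le K^2\,\mathrm E'\langle v,b\rangle^2\le\tfrac12a_{j-1}+K^23^ma_{j-1}\sqrt{\Pr{}'(F)}.$$

Hence $\Pr'(F)\ge(2K^23^m)^{-2}$. The likelihood ratio of $\Pr'$ to the unshifted distribution has second moment at most $e^{K^2m}$. By Cauchy–Schwarz, the unshifted probability of $F$ is at least $e^{-K^2m}\Pr'(F)^2$. □

Now let $\nu$ be a distribution on $\mathbb R^D$, and suppose we can sample from $\nu*\varphi$. In the application, $\nu$ is the distribution of the intended waypoints in one window. Let $m$ be an even positive integer with $D\le e^m$.

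**Definition 3.** *An* $m$-cluster *is a probability measure $\nu'\le e^m\nu$ that is concentrated on a set of diameter at most $\sqrt m$. Its mean is an* $m$-centroid.

**Lemma 7.** *There is an absolute constant $\kappa\in(0,\frac12)$ and a procedure* `Improve`$(c,r,\theta)$, *defined for $c\in\mathbb R^D$, $\theta\in(0,1]$ and $r\ge\theta\sqrt m$, that returns a list in time $e^{O(m/\theta^6)}$. For each fixed $m$-centroid $a$ with $|a-c|\le r$, with probability at least $1-e^{-2m/\theta^6}$ the list contains a point within $(1-\kappa\theta^6)r$ of $a$.*

*Proof.* We include $c$ in the list, so we may assume that $|a-c|\ge r/2$. Let $b=(a-c)/|a-c|$.

Take a sample $x\sim\mathcal N(u,I)$ with $u\sim\nu$. Generate independent standard Gaussian vectors $G_1,\dots,G_{10m}$ with average $\bar G$. Computing covariances shows that, given $u$, the vectors $x+\sqrt{10m}\,(G_i-\bar G)$ are independent with distribution $\mathcal N(u,10mI)$.

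Put $\sigma=4r/\theta$, so that $\sigma^2\ge16m$. Add independent noise to raise each variance to $\sigma^2$, subtract $c$, and divide by $\sigma$. The result is a draw in the sense of Section 3.4, with $z=(u-c)/\sigma$.

Under a cluster with mean $a$, we have $|z|\le(r+\sqrt m)/\sigma\le1$ and $\mathrm E\langle z,b\rangle\ge\theta/8$. Since $m$ is even, Jensen's inequality shows that its moment tensor satisfies

$$|\Psi|\le1,\qquad\langle\Psi,b^{\otimes m}\rangle\ge\zeta:=(\theta/8)^m .$$

Run `Compress` with this $\zeta$ and with $\eta=\frac12e^{-2m/\theta^6}$. If it succeeds, then $\langle A\Psi,Ab^{\otimes m}\rangle\ge\zeta/2$, and so $|Ab^{\otimes m}|\ge\zeta/2$. Some row $T$ of $A$ then has

$$|\langle T,b^{\otimes m}\rangle|\ge\frac{\zeta}{2\sqrt{\bar n}}=\frac{\zeta^3}{144m^2e^m512^m\sqrt D}\ge\left(\frac{\theta^3}{C}\right)^m$$

for an absolute constant $C\ge1$. Lemma 6 applies to this row with $K=\sqrt2\,C/\theta^3$.

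For every row, repeat the random contraction $e^{O(K^2m)}$ times. For each nonzero result $v$, add the two points

$$c\pm\frac r{4K}\frac v{|v|}$$

to the list. A contraction costs $D$ evaluations of $A$ on product tensors, so the time is as claimed. With enough repetitions, except with probability $\eta$, some result has $|\langle v,b\rangle|>|v|/(2K)$. One of its two points $c'$ satisfies

$$|a-c'|^2\le r^2-2\cdot\frac r{4K}\cdot\frac r2\cdot\frac1{2K}+\frac{r^2}{16K^2}=\left(1-\frac1{16K^2}\right)r^2 .$$

We may take $\kappa=1/(64C^2)$. □

Repeated improvement would make the list too long. While $r$ is large, we can prevent this by keeping only the candidates that attract a sample.

**Algorithm** `List-Centroids`$(m,\theta)$

1. Set $\mathcal L:=\{0\}$ and $r:=e^m$.
2. While $r\ge C_1\sqrt m$:
   - let $\mathcal L'$ be the union of `Improve`$(c,r,1)$ over $c\in\mathcal L$;
   - take $\lceil e^{2m}\rceil$ fresh samples, and let $\mathcal L$ consist of one nearest point of $\mathcal L'$ for each;
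   - set $r:=(1-\kappa/2)r$.
3. While $r\ge\theta\sqrt m$:
   - replace $\mathcal L$ by the union of `Improve`$(c,r,\theta)$ over $c\in\mathcal L$;
   - set $r:=(1-\kappa\theta^6)r$.
4. Return $\mathcal L$.

**Theorem 8.** *There are absolute constants $C_1$ and $m_0\ge2$ with the following property. Let $m\ge m_0$ be even, let $D\le e^m$, and let $\nu$ be supported within distance $e^m$ of the origin. Then* `List-Centroids` *runs in time $e^{O(m/\theta^{13})}$. For each fixed $m$-centroid $a$, with probability at least $1-e^{-m}$ its output contains a point within $\theta\sqrt m$ of $a$.*

*Proof.* We maintain the invariant that $\mathcal L$ has a point within $r$ of $a$. It holds initially.

Consider a round of Step 2. We have $|\mathcal L'|\le e^{C_0m}$ for an absolute constant $C_0$ that does not depend on $r$ or $C_1$. Except with probability $e^{-2m}$, some $c\in\mathcal L'$ lies within $(1-\kappa)r$ of $a$. Fix such a $c$.

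The set carrying the cluster has $\nu$-measure at least $e^{-m}$. Except with probability $\exp(-e^m)\le e^{-2m}$, one of the fresh samples therefore has its intended point $u$ in this set, and $|u-a|\le\sqrt m$. Take the first such sample, $u+G$. Its noise $G$ is still standard Gaussian.

Let $t=\sqrt{2(C_0+2)m}$. Except with probability $e^{-2m}$, every $c'\in\mathcal L'$ satisfies $\langle G,c'-c\rangle\le t|c'-c|$. For the point $c'$ nearest to the sample,

$$|u-c'|^2-|u-c|^2\le2\langle G,c'-c\rangle\le2t\big(|u-c'|+|u-c|\big).$$

Thus $|u-c'|\le|u-c|+2t$, and

$$|a-c'|\le(1-\kappa)r+2\sqrt m+2t\le(1-\kappa/2)r,$$

provided $C_1$ is a sufficiently large constant. Step 2 has $O(m)$ rounds, each taking time $e^{O(m)}$.

Step 3 has $O(\theta^{-7})$ rounds. By Lemma 7, each preserves the invariant except with probability $e^{-2m/\theta^6}$, and each multiplies the list size by at most $e^{O(m/\theta^6)}$. This gives the time bound. The total failure probability is

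$$O(m)e^{-2m}+O(\theta^{-7})e^{-2m/\theta^6},$$

which is at most $e^{-m}$ for $m\ge m_0$. □

### 3.6 Estimating CDHMM Parameters

A set of diameter $\sqrt\beta$ may contain many different intended subtasks. Replacing them by a single mean can cost a loss of order $\beta$. We now show that a mixture of centroids reduces this cost to order $\epsilon\beta$. The individual subtasks need not be close to any listed point.

Let $\nu$ be supported on $[-R,R]^D$, and let $\Delta=2R\sqrt D$ be the diameter of this cube. Suppose that $\beta\ge m_0$, $\Delta^2\le e^\beta$ and $\epsilon\in(0,1]$. Put $J=\lceil1/\epsilon\rceil$, and let $m$ be the least even integer that is at least $(J+4)\beta$. Then $m\le8\beta/\epsilon$.

The *dictionary* $\mathcal D$ is the output of `List-Centroids`$(m,\epsilon)$, projected onto the cube. Projection does not increase the distance to any centroid. The dictionary is computed in time $e^{O(\beta/\epsilon^{14})}$.

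**Lemma 9.** *Fix $\alpha\in(0,1]$ and a probability measure $\nu'$ with $\alpha\nu'\le\nu$. Suppose $\nu'$ is concentrated on at most $e^\beta$ sets of diameter at most $\sqrt\beta$. Then there is a mixture $h$ of the densities $\{\varphi_c:c\in\mathcal D\}$ such that*

$$\alpha\,\mathrm E_{\mathcal D}\,\mathrm{KL}(\nu'*\varphi\,\|\,h)\le9\epsilon\beta\alpha+3\Delta^2e^{-\beta}.$$

*Proof.* Make the sets disjoint and write $\alpha\nu'=\sum_i\alpha_i\nu_i$, with one probability measure $\nu_i$ on each set. By joint convexity of relative entropy, we may treat the pieces separately.

The pieces with $\alpha_i<e^{-2\beta}$ have total weight at most $e^{-\beta}$. Using any dictionary point for them costs at most $\Delta^2e^{-\beta}/2$.

Fix any other piece, so that $\nu_i\le e^{2\beta}\nu$. For the analysis only, take $V\sim\nu_i$ and conditionally independent observations $Y_1,Y_2,\ldots\sim\mathcal N(V,I)$, all independent of $\mathcal D$.

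For real $t\ge0$, let $\iota(t)$ be the mutual information between $V$ and $\sqrt t\,V+G$, where $G$ is standard Gaussian. Let $\mathrm{mmse}(t)$ be the corresponding minimum mean squared error. This error is nonincreasing, and $\iota'(t)=\mathrm{mmse}(t)/2$ (Guo et al., 2005). At integer $t$, these are the information and the error given $Y_{1:t}$.

Let $a_t=\mathrm E[V\mid Y_{1:t}]$, and let $f_t$ be the conditional density of $Y_{t+1}$ given $Y_{1:t}$. Then

$$\begin{aligned}
\mathrm E\,\mathrm{KL}(f_t\|\varphi_{a_t})
&=\tfrac12\mathrm E|V-a_t|^2-I(V;Y_{t+1}\mid Y_{1:t})\\
&=\tfrac12\mathrm{mmse}(t)-\big(\iota(t+1)-\iota(t)\big)\\
&\le\tfrac12\big(\mathrm{mmse}(t)-\mathrm{mmse}(t+1)\big).
\end{aligned}$$

Since $\mathrm{mmse}(0)\le\beta$, some $t\in\{0,\dots,J-1\}$ satisfies

$$\mathrm E\,\mathrm{KL}(f_t\|\varphi_{a_t})\le\epsilon\beta/2. \tag{4}$$

We next show that $a_t$ is usually close to an $m$-centroid. Let $\Lambda(v)=\prod_{l\le t}\varphi_v(Y_l)$. The posterior density with respect to $\nu_i$ is $\pi=\Lambda/\int\Lambda\,d\nu_i$. By Jensen's inequality,

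$$\mathrm E\,\pi(V)\le\mathrm E\int\frac{\Lambda(V)}{\Lambda(v)}\,d\nu_i(v)=\mathrm E\int e^{t|V-v|^2}d\nu_i(v)\le e^{J\beta}.$$

Let $\omega$ be the posterior probability of $\{\pi>e^{(J+1)\beta}\}$. Markov's inequality gives $\mathrm E\,\omega\le e^{-\beta}$. If $\omega\le\frac12$, the posterior conditioned on the complement of this set is bounded by $2e^{(J+3)\beta}\nu\le e^m\nu$. It is therefore an $m$-cluster, and its mean is within $\omega\Delta$ of $a_t$.

Let $c$ be the dictionary point nearest to $a_t$. Applying Theorem 8 conditionally on $Y_{1:t}$ gives

$$\begin{aligned}
\mathrm E|c-a_t|^2
&\le2\epsilon^2m+2\Delta^2\,\mathrm E\,\omega^2+\Delta^2\big(\Pr\{\omega>\tfrac12\}+e^{-m}\big)\\
&\le16\epsilon\beta+5\Delta^2e^{-\beta}.
\end{aligned}\tag{5}$$

Because $f_t$ has mean $a_t$,

$$\mathrm{KL}(f_t\|\varphi_c)=\mathrm{KL}(f_t\|\varphi_{a_t})+\tfrac12|c-a_t|^2 .$$

Averaging over $Y_{1:t}$ turns $f_t$ into $\nu_i*\varphi$ and turns $\varphi_c$ into a dictionary mixture $h_i$. Joint convexity, (4) and (5) yield

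$$\mathrm E_{\mathcal D}\,\mathrm{KL}(\nu_i*\varphi\|h_i)\le9\epsilon\beta+\tfrac52\Delta^2e^{-\beta}.$$

Summing with weights $\alpha_i$ proves the lemma. □

The learner cannot tell which samples belong to $\nu'$, so it cannot fit $h$ directly. It is enough to fit the whole population.

**Lemma 10.** *Let $\mathcal D$ be a list of $n$ points, and let $\eta\in(0,\frac12]$. In time polynomial in $nD/\eta$, one can compute a mixture $q$ of $\{\varphi_c:c\in\mathcal D\}$ such that every fixed mixture $h$ of these densities satisfies*

$$\mathrm E\log\big(1+\eta\,h(x)/q(x)\big)\le5\eta .$$

*The expectation is over the computation and an independent $x\sim\nu*\varphi$.*

*Proof.* Let $\Phi(q)=\mathrm E_x\log q(x)$, which is concave in the weights, and let $\Phi^*$ be its maximum. Restrict every weight to be at least $\eta/n$. Mixing an optimum with the uniform weights shows that this lowers the maximum by at most $-\log(1-\eta)\le2\eta$.

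On the restricted set, the gradient of $\log q(x)$ has norm at most $n^{3/2}/\eta$ for every $x$. Averaged projected stochastic gradient ascent, with gradients bounded by $G$ on a set of constant diameter, has expected error $O(G/\sqrt t)$ after $t$ steps (Nemirovski et al., 2009). Thus $O(n^3/\eta^4)$ steps give $\mathrm E\,\Phi(q)\ge\Phi^*-3\eta$.

Finally, $(1-\eta)(q+\eta h)\le(1-\eta)q+\eta h$, and the right side is another mixture. Therefore

$$\mathrm E_x\log(1+\eta h/q)\le\Phi^*-\Phi(q)-\log(1-\eta).$$

Taking expectations completes the proof. □

We can now assemble the model.

**Algorithm** `Learn-CDHMM`$(k,\epsilon)$

1. Set $s:=kN(3R)^d$, $B:=m_0(\log s)/\epsilon$, $\beta:=145B$ and $\eta:=1/(2N^2)$.
2. For each window $W$, use fresh samples of $X_W$ to compute a dictionary $\mathcal D_W$. Use further samples to compute the mixture $q_W$ of Lemma 10.
3. For each $W=[n,n']$ and $c\in\mathcal D_W$, create a deterministic chain with one state for each $i\in W$. State $i$ has observation density $\varphi_{c_i}$.
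4. Give this chain an entry probability equal to the weight of $c$ in $q_W$, divided by $N-n+1$. It is entered initially if $n=1$, and otherwise from the last state of any chain ending at $n-1$. Chains ending at $N$ finish in a self-loop.

The parameters satisfy the hypotheses of Lemmas 3 and 9. In particular, every window has $\Delta^2\le4R^2dN\le s^2$, and so $N^2\Delta^2\le s^4\le e^\beta$.

### 3.7 Bounding the Loss

**Lemma 11.** `Learn-CDHMM` *runs in time $s^{O(\epsilon^{-15})}$. Its output $\widehat P$ satisfies*

$$\mathrm E\,L(\widehat P)\le(1+O(\epsilon))L(P)+O(\log s)$$

*for every density $P$ of width at most $k$.*

*Proof.* There are at most $N^2$ windows, and each costs $e^{O(\beta/\epsilon^{14})}=s^{O(\epsilon^{-15})}$.

Assume $L(P)<\infty$, and let $\mathcal S(U)$ be the segmentation of Lemma 3. By construction,

$$\widehat P(x)\ge\prod_{W\in\mathcal S}\frac{q_W(x_W)}N$$

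for every segmentation $\mathcal S$. Together with (2), this gives

$$\log\frac{P(X)}{\widehat P(X)}\le\sum_W\mathbf 1\{W\in\mathcal S(U)\}\left(\log(kN)+\log\frac{g_W(X_W)}{q_W(X_W)}\right). \tag{6}$$

Fix a window with $\alpha_W=\Pr\{W\in\mathcal S(U)\}>0$. Let $\nu'$ be the distribution of $U_W$ conditioned on this event. The conditional density of $X_W$ is $p'=\nu'*\varphi$. Moreover, $\alpha_W\nu'$ is bounded by the distribution of $U_W$, and Lemma 3 supplies the cover required by Lemma 9. Let $h$ be the resulting mixture, and write

$$\log\frac{g_W}{q_W}=\log\frac{g_W}{p'}+\log\frac{p'}h+\log\frac h{q_W}.$$

We bound the expectation of each term on the event $W\in\mathcal S(U)$.

- The first contributes $-\alpha_W\mathrm{KL}(p'\|g_W)\le0$.
- The second contributes at most $9\epsilon\beta\alpha_W+3\Delta^2e^{-\beta}$, by Lemma 9.
- The third is at most $\log(1/\eta)+\log(1+\eta h/q_W)$. The last logarithm is nonnegative, so we may drop the indicator from it. By Lemma 10, applied conditionally on $\mathcal D_W$, the contribution is at most $\alpha_W\log(1/\eta)+5\eta$.

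Lemma 3 and (1) give $\sum_W\alpha_W\le2+2L(P)/B$. Taking expectations in (6), we obtain

$$\mathrm E\,L(\widehat P)-L(P)\le\left(2+\frac{2L(P)}B\right)\big(\log(2kN^3)+9\epsilon\beta\big)+6 .$$

The second factor is $O(\epsilon B)$, and $\epsilon B=m_0\log s$. □

The additive logarithm is paid once per sequence. We can spread it over many tasks by a standard online-to-batch argument (Yang & Barron, 1999).

**Theorem 12.** *Let $U$ have any distribution on $[-R,R]^{Nd}$, and let $\epsilon,\delta\in(0,1]$. Given $k,R,\epsilon,\delta$ and independent samples of $X=U+Z$, one can compute, in time*

$$\left(\frac{kN(3R)^d}{\delta}\right)^{O(\epsilon^{-15})},$$

*a CDHMM $\widehat\lambda$ such that*

$$\mathrm E\,L(\widehat\lambda)\le(1+\epsilon)L(P)+\delta$$

*for every density $P$ of width at most $k$, and in particular for every $k$-state CDHMM. The observation densities of $\widehat\lambda$ are Gaussians with identity covariance and means in $[-R,R]^d$.*

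*Proof.* Regard $M$ independent tasks as a single task of length $MN$. The density $P^{\otimes M}$ has loss $ML(P)$. It also has width at most $k$: at any cut, use the appropriate $g_n$ for the current task and $P$ for each later task.

Apply Lemma 11, with $\epsilon$ divided by a sufficiently large constant. The resulting model $\widehat P$ has expected loss at most

$$(1+\epsilon)ML(P)+O(\log(sM)).$$

Choose $j$ uniformly from $\{1,\dots,M\}$, and run the forward algorithm of $\widehat P$ on $j-1$ fresh tasks. Let $\widehat\lambda$ have the states and transitions of $\widehat P$, with the resulting next-state distribution as its initial distribution. Its first $N$ observations have the conditional density that $\widehat P$ assigns to task $j$. By the chain rule,

$$\mathrm E\,L(\widehat\lambda)\le(1+\epsilon)L(P)+O\!\left(\frac{\log(sM)}M\right).$$

Since $\log(sM)\le2\sqrt{sM}$, taking $M$ to be a sufficiently large multiple of $s/\delta^2$ makes the last term at most $\delta$. □

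The factor $(3R)^d$ is needed only to accommodate arbitrary observation densities.

**Corollary 13.** *Suppose the competing models are $k$-state CDHMMs whose observation densities are products over the $d$ coordinates. Then the guarantee of Theorem 12 can be achieved in time $(3kNdR/\delta)^{O(\epsilon^{-15})}$, by a CDHMM that emits one coordinate at a time.*

*Proof.* Read each task as a scalar sequence of length $Nd$. A competing model becomes a time-varying $k$-state CDHMM that holds its state fixed within each waypoint. Apply Lemma 1 and Theorem 12 in dimension one. □

## 4 Prediction

### 4.1 Predicting the Next Waypoint

Suppose now that the intended waypoints are generated by a $k$-state HMM, with arbitrary observation distributions on the cube. Then $p$ is itself a $k$-state CDHMM. Theorem 12 and (1) give

$$\mathrm E\,\mathrm{KL}(p\,\|\,\widehat\lambda)\le\epsilon\,I(U;X)+\delta. \tag{7}$$

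Let $\bar u_n=\mathrm E[u_n\mid X_{1:n-1}]$. The least squared error attainable by any predictor, including one that knows the model, is

$$\mathrm{OPT}=\sum_{n=1}^N\mathrm E|u_n-\bar u_n|^2 .$$

This error is measured against the intended waypoint, so it does not include the variance of the next noise vector.

Let $\widehat u_n$ be the mean of the next observation under $\widehat\lambda$, given $X_{1:n-1}$. The forward algorithm computes it.

**Theorem 14.** *If $U$ is generated by a $k$-state HMM, then one can learn, in time $(kN(3R)^d/\delta)^{O((dR^2/\epsilon)^{15})}$, a CDHMM whose predictions satisfy*

$$\sum_{n=1}^N\mathrm E|u_n-\widehat u_n|^2\le(1+\epsilon)\,\mathrm{OPT}+\delta .$$

*Proof.* The density $\prod_n\varphi_{\bar u_n}(x_n)$ has loss $\mathrm{OPT}/2$. By (1), $I(U;X)\le\mathrm{OPT}/2$.

Let $p_n$ and $\widehat p_n$ be the true and learned conditional densities of $X_n$. Their means are $\bar u_n$ and $\widehat u_n$. Put $\gamma=1+dR^2$. Since $\widehat p_n$ is a mixture of unit Gaussians centered in the cube, Hoeffding's lemma gives, for every vector $v$,

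$$\log\mathrm E_{\widehat p_n}e^{\langle v,x-\widehat u_n\rangle}\le\gamma|v|^2/2 .$$

The variational formula for relative entropy then gives

$$\langle v,\bar u_n-\widehat u_n\rangle\le\mathrm{KL}(p_n\|\widehat p_n)+\gamma|v|^2/2 .$$

Optimizing over $v$ yields $|\bar u_n-\widehat u_n|^2\le2\gamma\,\mathrm{KL}(p_n\|\widehat p_n)$. By orthogonality of conditional expectation and the chain rule,

$$\sum_n\mathrm E|u_n-\widehat u_n|^2\le\mathrm{OPT}+2\gamma\,\mathrm E\,\mathrm{KL}(p\|\widehat\lambda).$$

Apply (7) with parameters $\epsilon/\gamma$ and $\delta/(2\gamma)$. □

### 4.2 Discussion of Results

Consider a user who chooses among $r$ subtasks, each of length $\ell$, according to a finite-state rule, so that the whole process has $k$ states. The information in a task is at most $(\log r)/\ell$ per waypoint. To guarantee an excess loss below this level, the short-window bound calls for a window of order at least $\ell$, and hence a table of size exponential in $\ell$. Equation 7 gives an excess loss of $\epsilon(\log r)/\ell+\delta/N$ per waypoint in polynomial time. The subtasks may share waypoints, and their differences at each waypoint may be far smaller than the noise.

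## 5 A Limit on the Running Time

The exponent in Theorem 12 grows as $\epsilon$ decreases. We show that this is unavoidable under a standard type of hardness assumption (Alekhnovich, 2003; Feldman et al., 2015). The reduction follows the use of many parallel parity constraints by Sharan et al. (2018).

A *$t$-sparse noisy parity sample*, for a uniformly random secret $\sigma\in\mathbb F_2^n$, consists of independent uniform indices $i_1,\dots,i_t$ and the label $\sigma_{i_1}+\cdots+\sigma_{i_t}$, flipped with probability $1/8$. The *sparse noisy-parity assumption* states that there is a constant $c_0>0$ such that, for every sufficiently large fixed $t$, no polynomial-time algorithm distinguishes $n^{c_0t}$ such samples from samples with uniform labels with non-negligible advantage.

**Theorem 15.** *Under the sparse noisy-parity assumption, no algorithm achieves (7) for all $k$-state HMMs in time $f(\epsilon)(kNR)^{o(1/\epsilon)}$, for any function $f$. This holds for $d=\delta=1$, even if the output may be any density that can be evaluated within the time bound.*

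*Proof.* Let $n=2^b$. Use $b$ independent secrets with the same indices, so that each sample has $b$ labels with independent flips. Write the indices in binary and append the labels. Encode each bit as $\pm R$ with $R=b$, and add Gaussian noise. This gives a task of length $N=(t+1)b$.

An HMM can generate the intended task by storing the position, the bits read from the current index, the vector of partial sums, and the current bit. Thus $k\le2Nn^2$. Also $I(U;X)\le N$.

Run the supposed learner with $\epsilon=1/(200(t+1))$. Its output $\widehat P$ has $\mathrm E\,\mathrm{KL}(p\|\widehat P)\le b/200+1$. With probability at least $0.8$, it therefore satisfies

$$\mathrm{KL}(p\|\widehat P)\le b/40+5. \tag{8}$$

If the labels are uniform, the task has the known density $p_0=\big((\varphi_R+\varphi_{-R})/2\big)^{\otimes N}$. Our test takes one fresh task and accepts if $\widehat P(X)\ge10p_0(X)$. With uniform labels, Markov's inequality bounds the acceptance probability by $0.1$.

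With parity labels, fix the secrets. Let $F$ be the set of tasks whose signs decode to indices and labels that satisfy at least $3b/4$ of the parities. Then $p(F)=1-o(1)$, while Hoeffding's inequality gives $p_0(F)\le e^{-b/8}$. The set $F'=F\cap\{\widehat P<10p_0\}$ has $\widehat P(F')\le10e^{-b/8}$. Under (8), inequality (3) gives $p(F')\le0.2+o(1)$. The test thus accepts with probability at least $0.64-o(1)$.

For large $n$, the test has advantage at least $1/2$. Replacing the $b$ label columns by uniform columns one at a time gives a distinguisher for a single secret with advantage at least $1/(2b)$. The other columns can be simulated from the indices.

Finally, $kNR\le n^3$ for large $n$, so the learner reads at most $f(\epsilon)n^{o(t)}$ samples. For sufficiently large fixed $t$, the test uses fewer than $n^{c_0t}$ samples and runs in polynomial time. This contradicts the assumption. □

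## 6 Conclusions

For sequences observed in Gaussian noise, the structure and parameters of a CDHMM can be learned in polynomial time to within any fixed relative error of the best $k$-state model. The error is measured after the noise entropy has been removed, and the intended sequences may have any bounded distribution. This supplies a sequence-level guarantee for the learning problem of Dixon et al. (2004), although by a different algorithm from theirs.

The result establishes polynomial complexity, and the algorithm is not practical as it stands. Its output has polynomially many states rather than $k$, and the exponent for squared-error prediction depends on the signal-to-noise ratio. We have not determined the best exponent for the log loss: our upper bound is $O(\epsilon^{-15})$, while Theorem 15 conditionally excludes $o(1/\epsilon)$. The proof also uses the known Gaussian noise to split observations, and we do not know whether a comparable scheme exists for general noise.
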